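# Regularized Dikin Walks from a Single Point, Transport Potentials and Beyond Warm-Start Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a strongly logconcave, log-smooth distribution with condition number $\kappa$, truncated on a polytope with $m$ constraints in $\mathbb R^n$. Jiang and Chen showed that the soft-threshold Dikin walk mixes in $\tilde O((m+\kappa)n)$ steps from a warm start. From the start they can compute, the bound becomes $\tilde O((m+\kappa)n^2)$, and they left open whether the extra factor $n$ can be reduced.

We prove two results. First, started at one explicit point and run without annealing, the walk reaches any fixed total variation error in $\tilde O((m+n)(n+m\sqrt\kappa+\kappa))$ steps. The dependence on the error is polynomial. For truncated Gaussians with $m=\Theta(n)$, this replaces $\tilde O(n^3)$ by $\tilde O(n^2)$, which equals the warm-start bound. For the classical Dikin walk started at the analytic center, it gives $\tilde O(m^2)$, against the known $\tilde O(mn^2)$. Second, under the hypotheses of the main theorem of Jiang and Chen, the term containing $\kappa$ depends on the warmness $M$ only through $\log\log M$.

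## 1 Introduction

Many Bayesian posteriors are logconcave measures restricted to a polytope. In probit and tobit regression, the computational core is a Gaussian truncated on an orthant whose dimension grows with the sample size [AFDZ23]. Dikin walks suit such problems: they adapt to the constraints, need no rounding, and use only values of the density.

Their guarantees, however, are proportional to $\log M$, where $M$ is the warmness of the initial law. The initial laws that are easy to write down have $\log M=\tilde O(n)$, so the usable bounds are $n$ times larger than the warm-start bounds. This loss appears already in the work of Kannan and Narayanan [KN12]. Jiang and Chen [JC24] pose its reduction as an open problem for regularized Dikin walks. The usual remedy is to change the algorithm by annealing. We show that, when $m$ and $n$ are comparable, much or all of the loss comes from the analysis and not from the walk.

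### 1.1 Problem Setup and Notations

**Target distribution.** The target $\Pi$ has density
$$\pi(x)\propto \mathbf 1_K(x)e^{-f(x)},\qquad \alpha I\preceq\nabla^2f\preceq\beta I,\qquad \kappa=\beta/\alpha, \tag{1}$$
where $K\subseteq\mathbb R^n$ is open and convex. For a possibly unbounded polytope $K=\{x:Ax>b\}$ with $m\ge1$ rows, we write
$$s(x)=Ax-b,\qquad A_x=\mathrm{Diag}(s(x))^{-1}A,\qquad H(x)=A_x^\top A_x,\qquad N=m+n.$$

**Other notation.** A law is $M$-warm if its density with respect to $\Pi$ is at most $M$. The Euclidean norm is $|\cdot|$. Products and powers of vectors in $\mathbb R^m$ are entrywise, and a dot denotes the inner product. The letters $c,C$ denote positive universal constants, and $0<\epsilon\le1/2$.

### 1.2 Regularized Dikin Walks

Let $G$ be a positive definite matrix function on $K$ and let $r>0$ be a step size. From $x$, propose $x'\sim\mathcal N(x,\frac{r^2}{n}G(x)^{-1})$ and apply the Metropolis–Hastings filter for $\Pi$. Call this kernel $\mathcal T$. The walk is the lazy chain $\bar{\mathcal T}=(I+\mathcal T)/2$, which is Algorithm 1 of [JC24]. The *soft-threshold* walk of [MV23] uses $G=H+\lambda I$.

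### 1.3 Main Contributions

First, Theorem 1 bounds the mixing time of the soft-threshold walk from a single point. Only the two tuning parameters $r$ and $\lambda$ differ from [JC24]. For $m=\Theta(n)$ and fixed error, the bound improves
$$\tilde O(n^3+\kappa n^2)\quad\text{to}\quad\tilde O(\sqrt\kappa\,n^2+\kappa n).$$
The gain is at least of order $\sqrt n$ for every $\kappa$. It is the whole factor $n$ when $\kappa=\tilde O(1)$, which covers all truncated Gaussians, and when $\kappa\ge n^2$. No inner or outer radius of $K$ enters.

Second, Theorem 2 strengthens Theorem 1 of [JC24] for every metric covered there, and keeps the logarithmic dependence on $1/\epsilon$.

### 1.4 Paper Organization

Section 2 reviews earlier work, and Section 3 states the results. Section 4 proves an isoperimetric inequality. Section 5 proves a drift inequality for optimal transport potentials, which is our main tool. Section 6 deduces the theorems, and Section 7 describes what remains open.

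## 2 Related Works

### 2.1 Uniform Sampling

The logarithmic-barrier Dikin walk mixes in $\tilde O(mn)$ steps from a warm start and in $\tilde O(mn^2)$ steps from a central point [KN12, Nar16, SV16]. The latter is still the cold-start bound listed for this walk in [GSTY26, Table 1]. Weighted metrics reduced the warm-start bound to $\tilde O(n^{5/2})$ [CDWY18], then $\tilde O(n^{9/4})$ [Koo26], and finally $\tilde O(n^2)$ [CK26, Lu26]. These bounds all grow at least linearly in $\log M$.

Other algorithms avoid a warm start. Annealed Dikin walks [KV24] use $\tilde O(n^{41/16})$ steps with the metric of [Koo26]. The proximal sampler of [GSTY26], also annealed, uses $\tilde O(m)$ iterations. Our Corollary 2 is therefore a result about the Dikin walk, and not the fastest uniform sampler.

### 2.2 Non-Uniform Sampling

Mangoubi and Vishnoi [MV23] introduced the soft-threshold walk. Jiang and Chen [JC24] removed the radius of $K$ from its analysis by combining Euclidean and cross-ratio isoperimetry. Kook and Vempala [KV24] treat structured potentials, including Gaussians, by building a barrier from $f$ and cooling through auxiliary targets. Cooling can bring the total cost close to the warm-start cost, but it gives no information about a fixed chain. For unconstrained Metropolis chains, a $\log\log M$ dependence follows from conductance profiles [CDWY20, ALPW24].

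| Result | Target | Start | Steps |
|---|---|---|---|
| [KN12] | uniform | central point | $mn^2$ |
| [JC24] | (1) | warm | $(m+\kappa)n$ |
| [JC24] | (1) | $\log M=\tilde O(n)$ | $(m+\kappa)n^2$ |
| **Theorem 2** | (1) | $\log M=\tilde O(n)$ | $mn^2+\kappa n$ |
| **Theorem 1** | (1) | one point | $N(N+m\sqrt\kappa+\kappa)$ |
| **Corollary 1** | Gaussian | one point | $N^2$ |
| **Corollary 2** | uniform | analytic center | $m^2$ |

*Table 1. Logarithmic-barrier Dikin walks without annealing, at fixed error and up to logarithmic factors.*

Several ideas in our proofs come from elsewhere. Theorem 2 follows the profile method of [KLM06, CDWY20]. The Bregman transport cost appears in [Cor17], and Ahn and Chewi [AC21] used it to analyze mirror Langevin dynamics. Their argument is the closest precedent for Theorem 1. Turning a Jacobian bound into a supersolution is the classical Alexandrov–Bakelman–Pucci idea. We also use partial transport [CM10] and Gaussian polynomial estimates in the style of [SV16]. What is new is the control of such a potential under the Metropolis filter, far from equilibrium.

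## 3 Main Results

### 3.1 Properties of Local Metrics

The next definition collects the hypotheses of [JC24, Theorem 1]. Let $d_K(x,y)=\frac{|x-y||p-q|}{|p-x||q-y|}$ be the cross-ratio distance on the chord $p,x,y,q$, taken as a limit when the chord is unbounded.

**Definition 1.** A metric $G$ is *regular* with constants $C_K\ge1$ and $C_E\ge\beta$ if the following hold for all $x,y\in K$ and $v\in\mathbb R^n$.

- At $x$, $\|G^{-1/2}(\partial_vG)G^{-1/2}\|_F\le2\|v\|_G$ and $\mathrm{Tr}(G^{-1}\partial_v^2G)\ge-\|v\|_G^2$.
- For each $a>0$ there is $r_a>0$, independent of $x$, with the following property. For $r\le r_a$, the proposal satisfies $\big|\|x'-x\|^2_{G(x')}-\|x'-x\|^2_{G(x)}\big|\le2ar^2/n$ with probability at least $1-a$.
- $G(x)\succeq\beta I$, and the open unit ellipsoid of $G(x)$ around $x$ lies in $K$.
- $\min\{\|y-x\|^2_{G(x)},\|y-x\|^2_{G(y)}\}\le C_Kd_K(x,y)^2+C_E|y-x|^2$.

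**Fact 1** ([JC24, Lemma 2 and its proof; Lemmas 9 and 10]).

(a) For regular $G$ there is $r_0\in(0,1]$, depending only on the function $a\mapsto r_a$, such that for $r\le r_0$,
$$\|x-y\|_{G(x)}\le r/(10\sqrt n)\ \Longrightarrow\ \|\mathcal T_x-\mathcal T_y\|_{TV}\le4/5.$$

(b) For $0<\lambda\le\beta$, the metric $(\beta/\lambda)(H+\lambda I)$ is regular, with $C_K=m\beta/\lambda$, $C_E=\beta$ and universal $r_a$.

In (b) we use that the first two conditions are preserved when a metric is multiplied by a number at least one.

### 3.2 Mixing from a Single Point

Our starting point is
$$x_0=\arg\min_{x\in K}\Big\{f(x)-\sum_{i=1}^m\log s_i(x)\Big\}.$$

**Theorem 1.** Let $\Pi$ be as in (1) on a polytope, and set $\lambda=\min\{\sqrt{\alpha\beta},\alpha N\}$. With the step size in (2) below, the soft-threshold walk started at $x_0$ is within total variation distance $\epsilon$ of $\Pi$ after $T$ steps, whenever
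$$T\ge C\,N\,(N+m\sqrt\kappa+\kappa)\Big(\frac{\log(\kappa N)}{\epsilon}\Big)^{C}.$$

An affine change of variables makes $\kappa=1$ for a Gaussian, which gives the following.

**Corollary 1 (Gaussian target).** For any Gaussian truncated on a polytope, in coordinates where the untruncated covariance is $I$, it suffices to take $CN^2(\epsilon^{-1}\log N)^C$ steps from $x_0$.

**Corollary 2 (uniform target).** On a bounded polytope, the Dikin walk with $G=H$ and a suitable step size, started at the analytic center, is $\epsilon$-close to uniform after $Cm^2(\epsilon^{-1}\log m)^C$ steps.

### 3.3 Dependence on Warmness

**Theorem 2.** Let $\Pi$ be as in (1), let $G$ be regular, and let $r\le r_0$. From any $M$-warm start, the walk is $\epsilon$-close to $\Pi$ whenever
$$T\ge\frac{Cn}{r^2}\Big(C_K\log\frac M\epsilon+\frac{C_E}{\alpha}\log\frac{\log(eM)}{\epsilon}\Big).$$

In [JC24], both terms are multiplied by $\log(\sqrt M/\epsilon)$. Theorem 2 applies in particular to their regularized Lewis metric.

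### 3.4 Practical Matters

Each step costs one value of $f$ and the same linear algebra as in [JC24]. The point $x_0$ solves one convex program, whose cost is not included in our step counts.

### 3.5 Main Lemmas and Proof Outline

Theorem 2 rests on an isoperimetric inequality that improves on small sets. Put
$$\mathcal I(v)=v\Big(C_K+\frac{C_E}{\alpha\log(e/v)}\Big)^{-1/2},\qquad 0<v\le1.$$
This function is increasing, and $\mathcal I(v)/v$ is decreasing and at most one.

**Lemma 1.** Let $G$ be regular and $K=S_1\sqcup S_2\sqcup S_3$. Suppose every segment from $S_1$ to $S_2$ has $G$-length at least $\Delta$, where $\Delta\le1$. Then
$$\Pi(S_3)\ge c\Delta\,\mathcal I(\min\{\Pi(S_1),\Pi(S_2)\}).$$

The term $C_K$ cannot be improved in the same way. Take the density proportional to $e^{kx}$ on $(0,1)$, with the constraint $x>0$ repeated $m$ times. The set $(0,1/k)$ has mass about $e^{-k}$, yet its boundary-to-mass ratio in the barrier metric is only about $m^{-1/2}$. Theorem 1 must therefore use where the walk actually goes.

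The plan is as follows. Given a set of mass $e^{-k}$, we spread it over the bulk of $\Pi$ by a map that is optimal for the Bregman divergence of the barrier. The map has a large Jacobian on the set, and this forces its potential to decrease at rate about $k$ there. Lemma 9 proves this for the Metropolis chain, with an error controlled by the entropy that the step dissipates. The potential is nonnegative, so the walk cannot stay long in the set. Lemma 10 repeats this argument until the law is warm.

## 4 A Mixed Isoperimetric Profile

*Proof of Lemma 1.* **One dimension.** Let $\rho$ be an $\alpha$-strongly logconcave probability density on a segment $(a,a')\subseteq K$ with unit direction $e$. Let $p(x)$ be the smaller of the masses on the two sides of $x$. Gaussian isoperimetry [BL96] and the infinitesimal cross-ratio inequality [JC24, Fact 3] give
$$\rho\ge c\,p\sqrt{\alpha\log(e/p)},\qquad \rho(x)\ge\frac{p(x)}2\Big(\frac1{|x-a|}+\frac1{|x-a'|}\Big).$$
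Letting $y\to x$ in Definition 1 gives
$$\|e\|_{G(x)}^2\le C_K\big(|x-a|^{-1}+|x-a'|^{-1}\big)^2+C_E.$$
Hence $\rho\ge c\|e\|_G\,\mathcal I(p)$.

By inner approximation and a small enlargement, at the cost of halving $\Delta$, we may assume that $S_1,S_2$ are open with disjoint compact closures in $K$. The segment then contains finitely many maximal intervals of $S_3$ that lead from one of these sets to the other.

Let $p_i$ be the mass on the lighter side of the $i$-th such gap. Integrating the last bound shows that the gap has mass at least $c\Delta\mathcal I(p_i)$. As in [KLS95], the lighter sides cover all but at most one of the intervals left after removing the gaps. So they cover $S_1$ or $S_2$, and $\sum_ip_i\ge v':=\min\{\rho(S_1),\rho(S_2)\}$. The two monotonicity properties of $\mathcal I$ give $\rho(S_3)\ge c\Delta\mathcal I(v')$.

**Localization.** We may assume $0<v=\Pi(S_1)\le\Pi(S_2)$ and $\Pi(S_3)\le1/2$, so that $\Pi(S_2)\ge1/4$. Add $\partial K$ to $S_3$ and fix $w>\Pi(S_3)$. The two functions
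$$e^{-f}\big(w\mathbf 1_{S_i}/\Pi(S_i)-\mathbf 1_{S_3}\big),\qquad i=1,2,$$
are lower semicontinuous and have positive integrals. By the localization lemma [LS93, Lemma 2.5], both have positive integrals on some segment, weighted by the $(n-1)$-st power of a nonnegative affine function.

This gives a density $\rho$ as above with $\rho(S_3)<w\rho(S_i)/\Pi(S_i)$ for $i=1,2$. Therefore
$$4w\min\{1,v'/v\}\ge\rho(S_3)\ge c\Delta\mathcal I(v)\min\{1,v'/v\}.$$
Let $w\downarrow\Pi(S_3)$. ∎

## 5 Transport Potentials under the Metropolis Filter

### 5.1 Parameters and Local Calculus

Let $C_0$ be a large universal constant, and let $C_1$ be large in terms of $C_0$. Set
$$\ell=\frac{C_1\log(\kappa N)}{\epsilon},\qquad\theta=\frac1{N\ell^{C_0}},\qquad h=\frac{r^2}n=\frac{\theta\lambda}\beta. \tag{2}$$
Also set
$$\Lambda=\frac\beta\theta,\qquad\tau=\frac mh+\frac{\kappa+N}\theta,\qquad\epsilon_0=\ell^{-4},\qquad\varrho=\sqrt{N\theta}=\ell^{-C_0/2}.$$
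We take $C_1$ so large that $\kappa/\theta\le e^{\ell/100}$. The choice of $\lambda$ gives
$$\frac\theta\kappa\le h\le\frac{\theta}{\sqrt\kappa},\qquad h\tau\le3N,\qquad\tau\le\frac{3\kappa N}\theta,\qquad\tau\le2N(N+m\sqrt\kappa+\kappa)\ell^{C_0}. \tag{3}$$

From now on, $\lesssim$ and $\tilde O$ hide a factor $\ell^C$ with $C$ **independent of $C_0$ and $C_1$**. A quantity that is $\tilde O(\varrho)$ can thus be made smaller than any fixed negative power of $\ell$.

The proposal increment at $x$ has density $\gamma_x=\mathcal N(0,\mathsf G_x^{-1})$, where
$$\mathsf G_x=\nabla^2\phi(x),\qquad\phi(x)=-\frac1h\sum_i\log s_i(x)+\frac\Lambda2|x|^2.$$
Write $\|v\|_x^2=v^\top\mathsf G_xv$, and let $g(x)$ be the dual norm of $\nabla f(x)$. At a point $x$, define
$$U=h^{-1/2}A_x,\qquad E=\mathsf G^{-1}U^\top,\qquad P=UE,\qquad\sigma=\mathrm{diag}P,\qquad\mathcal V=\tfrac12\log\det\mathsf G.$$
Let $\Sigma=\mathrm{Diag}(\sigma)$, and let $P^{(2)}$ be the entrywise square of $P$. Then $0\preceq P\preceq I$, $|Uv|\le\|v\|_x$ and $\|Ea\|_x\le|a|$. The $i$-th row sum of $P^{(2)}$ is at most $\sigma_i\le1$.

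With $Z=\mathrm{Diag}(A_xv)$ we have $\partial_vU=-ZU$, and hence
$$\begin{gathered}\partial_vE=2EZP-EZ,\qquad\partial_vP=2PZP-ZP-PZ,\qquad\mathrm{div}E=\sqrt h\,(2P\sigma-\sigma),\\ \nabla\mathcal V=-A_x^\top\sigma,\qquad\nabla^2\mathcal V=A_x^\top(3\Sigma-2P^{(2)})A_x.\end{gathered} \tag{4}$$
Here $\mathrm{div}E$ lists the divergences of the columns of $E$. The next two lemmas are proved in Appendix A.

**Lemma 2.** Let $\xi,\xi'\sim\mathcal N(0,P)$ be independent, let $Q=\xi^2-\sigma$, and fix $a\in\mathbb R^m$. With probability at least $1-e^{-3\ell}$, the inner products of $a$ with $\xi$, $Q$, $\xi^3$, $\xi^2\xi'$ and $\xi\,(PQ)$ are all $\tilde O(|a|)$.

**Lemma 3.** Let $\delta,\delta'\sim\gamma_x$ be independent, let $|t|,|t'|\le1$, and put $y=x+t\delta+t'\delta'$. With probability at least $1-e^{-2\ell}$, we have $y\in K$ and
$$f(y)-f(x)=\nabla f(x)\cdot(y-x)+\tilde O(\varrho),\qquad\log\frac{\gamma_y(\delta)}{\gamma_x(\delta)}=\tilde O(\varrho).$$
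If $g(x)\le3\epsilon_0$, then with the same probability $\pi(y)/\pi(x)$ and $\gamma_y(\delta)/\gamma_x(\delta)$ lie in $[\frac12,2]$.

In particular, the acceptance probability is always at least $1/3$. It is $1-O(\epsilon_0)$ where $g\le3\epsilon_0$.

### 5.2 Averages over Edges

Fix a measure $\mu=u\Pi$ of mass at most one. For $x,x'\in K$ and $t\in[0,1]$, put
$$\delta=x'-x,\qquad z=x+t\delta,\qquad R=\log\frac{\pi(x')\gamma_{x'}(\delta)}{\pi(x)\gamma_x(\delta)},\qquad\iota=\frac{1-\mathrm{sgn}R}2.$$
The stationary flow of $\mathcal T$ has density $q=\min\{\pi(x)\gamma_x(\delta),\pi(x')\gamma_{x'}(\delta)\}$. **Functions written without an argument are evaluated at $z$.** We put $\xi=U\delta$ and $Q=\xi^2-\sigma$.

Long edges are removed by the symmetric cutoff $\chi=\min\{1,(2-\mathrm{size}/\ell)_+\}$, where
$$\mathrm{size}=\max\big\{h^{-1/2}\|\log s(x')-\log s(x)\|_\infty,\ (\Lambda/n)^{1/2}|\delta|\big\}.$$
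By Gaussian tail bounds, a proposal from any $x$ has size less than $\ell$ with probability at least $1-e^{-\ell}$.

Where $\chi>0$, the slacks vary along the edge by a factor $1+\tilde O(\sqrt h)$, and $\nabla f$ varies by at most $\beta|\delta|/\sqrt\Lambda\le\sqrt\theta$ in dual norm. Thus, for $y,y'$ on such an edge,
$$\|\xi\|_\infty\lesssim1,\qquad\beta|\delta|^2\le1,\qquad|g(y')-g(y)|\lesssim\sqrt\theta\,(1+g(y)). \tag{5}$$

Define
$$\langle F\rangle=\int_0^1\!\!\iint F\,u(x)\,\chi q\,dx\,dx'\,dt,\qquad\mathcal J=\iint|u(x)-u(x')|\,q\,dx\,dx',\qquad\eta=\mathcal J+\theta.$$
The *weight* of an event is the bracket of its indicator. Suprema below are taken over $\chi>0$.

**Reversal.** The map $(x,x',t)\mapsto(x',x,1-t)$ preserves $\chi q$ and $z$. It negates $\xi$ and $R$, and it sends $\iota$ to $1-\iota$. Hence
$$|\langle F\rangle|\le\mathcal J\sup|F|\quad\text{if $F$ is odd under reversal.} \tag{6}$$
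In particular, the factors $t$, $\iota$ and $\frac12$ in front of an even $F$ may be exchanged at cost $\mathcal J\sup|F|$.

**Integration by parts.** Let $\Xi=-\nabla_{x'}\log q-\mathsf G_z\delta$. Let $V(x,x',t)$ be a vector field, locally Lipschitz in $x'$, with $\|V\|_z\le e^{\ell/2}$. Integrating $\mathrm{div}_{x'}(\chi qV)$ gives
$$\langle\mathsf G_z\delta\cdot V\rangle=\langle\mathrm{div}_{x'}V-\Xi\cdot V\rangle+O(\theta). \tag{7}$$
The error comes from $\partial_V\chi$, which is $O(\|V\|_z)$ and is supported on proposals of probability at most $e^{-\ell}$.

We now compute $\Xi$. With $d=1+(1-t)\sqrt h\,\xi$,
$$\Xi=\begin{cases}A_z^\top\big[h^{-1/2}\xi\big((1-t\sqrt h\,\xi)^{-2}-1\big)\big],&R>0,\\[2pt] \nabla f(x')+A_z^\top\big[\sigma(x')d^{-1}+h^{-1/2}\xi(d^{-2}-1)-\xi^2d^{-3}\big],&R<0.\end{cases}$$
The two expressions agree almost everywhere on $\{R=0\}$. By (4), the second derivative of $P$ along the edge has operator norm $\tilde O(h)$. So, entrywise,
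$$\sigma(x')=\sigma-2(1-t)\sqrt h\,(\Sigma-P^{(2)})\xi+\tilde O(h).$$
Taylor expansion now gives
$$\begin{aligned}\Xi&=\iota\nabla f(x')+A_z^\top\big[2(t-\iota)\sigma+(2t-3\iota)Q+\mathrm{err}_1\big],\\ \mathrm{err}_1&=\sqrt h\,\big(b_1\xi^3+b_2(2P^{(2)}-3\Sigma)\xi\big)+\tilde O(h).\end{aligned} \tag{8}$$
The last error is entrywise, and $b_1,b_2\in[0,6]$ are scalars depending on $t$ and $\iota$.

Define the drift vector
$$\nu=-E^\top\nabla(f+2\mathcal V)=-E^\top\nabla f+2\sqrt h\,P\sigma.$$
It satisfies $|\nu|\le g+1$. Since $E^\top A_z^\top=\sqrt hP$, equations (4) and (8) give
$$\tilde\nu:=t\,\mathrm{div}E-E^\top\Xi=\iota\nu-t\sqrt h\,\sigma-(2t-3\iota)\sqrt h\,PQ+\mathrm{err}_2. \tag{9}$$
Here $\mathrm{err}_2=-\iota E^\top(\nabla f(x')-\nabla f(z))-\sqrt hP\,\mathrm{err}_1$, so $|\mathrm{err}_2|\lesssim\sqrt\theta$. In particular, $|\tilde\nu-\iota\nu|\lesssim1$.

### 5.3 Consequences of Small Dissipation

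The next three lemmas say that when $\mathcal J$ is small, a step taken from $\mu$ looks locally like a stationary step.

**Lemma 4 (large gradients are rare).** $\mu(g>2\epsilon_0)\lesssim\eta$.

*Proof.* By Lemma 3, outside probability $e^{-2\ell}$ we have $R=R_0+\tilde O(\varrho)$ with $R_0\sim\mathcal N(0,g(x)^2)$. The function $\min\{1,e^R\}\,\mathrm{sgn}R$ is 1-Lipschitz apart from its jump at zero. So, when $g(x)\ge\epsilon_0$,
$$\mathbb E\big[\chi\min\{1,e^R\}\,\mathrm{sgn}R\mid x\big]\ge\mathbb E(1-e^{R_0})_+-\tilde O(\varrho)\ge c\epsilon_0.$$
Let $a=\min\{1,(g/\epsilon_0-1)_+\}$. By (5), $|a(x)-a(x')|\le\Delta$ for some $\Delta\lesssim\sqrt\theta$. Applying (6) to $\mathrm{sgn}(R)\min\{a(x),a(x')\}^2$ gives
$$\mathcal J\ge\int(c\epsilon_0a^2-2\Delta a)\,d\mu\ge\frac{c\epsilon_0}2\int a^2d\mu-\frac{2\Delta^2}{c\epsilon_0}.$$
Since $a=1$ on $\{g>2\epsilon_0\}$, the claim follows. ∎

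**Lemma 5 (the increment is typical when seen from $z$).** If measurable sets $\mathcal B_{z,t}$ satisfy $\gamma_z(\mathcal B_{z,t})\le\theta$, then $\{\delta\in\mathcal B_{z,t}\}$ has weight $\tilde O(\eta)$.

*Proof.* Fix $t$. Since $\chi q\le\pi(x)\gamma_x(\delta)$, we may take $x\sim\mu$ and $\delta\sim\gamma_x$. Draw an independent $\delta'\sim\gamma_x$ and put $y=z+\sqrt{1-t^2}\,\delta'$. Then $y-x\sim\gamma_x$. By Lemmas 3 and 4, outside mass $\tilde O(\eta)$ the four ratios
$$\frac{\pi(y)}{\pi(x)},\qquad\frac{\gamma_y(y-x)}{\gamma_x(y-x)},\qquad\frac{\gamma_y(\delta')}{\gamma_x(\delta')},\qquad\frac{\gamma_z(\delta)}{\gamma_x(\delta)}$$
lie in $[\frac12,2]$. On that event, write $u(x)\le|u(x)-u(y)|+u(y)$.

The first term contributes at most $4\mathcal J$. For the second, change variables from $(x,\delta,\delta')$ to $(y,\delta,\delta')$, with Jacobian one. Now $z=y-\sqrt{1-t^2}\,\delta'$ does not depend on $\delta$. So the contribution is at most
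$$8\int u(y)\pi(y)\gamma_y(\delta')\,\gamma_z(\mathcal B_{z,t})\,\mathbf 1_K(z)\,dy\,d\delta'\le8\theta.\qquad∎$$

Let $\chi_1=\min\{1,(2-g)_+\}$. Since $|\partial_vg|\le(\theta+\sqrt h\,g)\|v\|_z$, we have $|\partial_v\chi_1|\le\|v\|_z\mathbf 1\{g\ge1\}$. By (5) and Lemma 4, the event $\{g(z)\ge1\}$ has weight $\tilde O(\eta)$.

**Lemma 6 (no single constraint carries the drift).** $\langle\chi_1\|\nu\|_\infty^2\rangle\lesssim\eta$.

*Proof.* Take $p=\ell$, $\Gamma=\frac12\|\cdot\|_p^2$ and $a=\nabla\Gamma(\nu)$. Then $a\cdot\nu=\|\nu\|_p^2$ and $\|a\|_1\le2\|\nu\|_p$. The gradient of $\Gamma$ is Lipschitz. Its Hessian is positive semidefinite, with trace at most $(p-1)m^{2/p}\lesssim1$.

Apply (7) to $V=\chi_1Ea$:
$$\langle\chi_1\,a\cdot\xi\rangle=\big\langle\chi_1\,a\cdot\tilde\nu+t\chi_1\mathrm{Tr}(\nabla^2\Gamma\,\nabla\nu\,E)+t\,\partial_{Ea}\chi_1\big\rangle+O(\theta).$$
The left side is $\tilde O(\mathcal J)$ by (6). The term with $\partial_{Ea}\chi_1$ contributes $\tilde O(\eta)$.

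By (4),
$$\partial_v\nu=(2P-I)Z\nu-E^\top\nabla^2(f+2\mathcal V)v,\qquad0\preceq\nabla^2(f+2\mathcal V)\preceq6\theta\,\mathsf G.$$
Hence $\|\nabla\nu\,E\|_{\rm op}\le3\sqrt h\|\nu\|_\infty+6\theta$, and the trace is $\tilde O(\sqrt\theta\|\nu\|_p+\theta)$.

Lemma 2, applied to the rows of $P$, and Lemma 5 give $\|PQ\|_\infty\lesssim1$ outside weight $\tilde O(\eta)$. There, (9) gives
$$a\cdot\tilde\nu=\iota\|\nu\|_p^2+\tilde O(\sqrt\theta\|\nu\|_p).$$
On the exceptional event, $\chi_1|a\cdot\tilde\nu|\lesssim1$. Finally, replace $\iota$ by $\frac12$ using (6). The quantity $X=\langle\chi_1\|\nu\|_p^2\rangle$ then satisfies $X\lesssim\sqrt{\theta X}+\eta$, so $X\lesssim\eta$. ∎

### 5.4 The Potentials

The Bregman divergence of $\phi$ is
$$D(y,x)=\frac1h\sum_i\jmath\Big(\frac{s_i(y)}{s_i(x)}\Big)+\frac\Lambda2|y-x|^2,\qquad\jmath(a)=a-1-\log a.$$
We have $|a-1|\le2\jmath(a)+1$, and therefore $\jmath(a'a)\le3\jmath(a)+3$ for $a'\in[\frac12,2]$. So any two points $x,z$ of an edge with $\chi>0$ satisfy
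$$D(y,z)\le3D(y,x)+3\tau. \tag{10}$$

Let $f_*=\inf_Kf$. The optimality condition $\nabla f(x_0)=A_{x_0}^\top\mathbf 1$ and the convexity of $f$ give
$$\sum_i\frac{s_i(y)}{s_i(x_0)}\le m+f(y)-f(x_0)\qquad(y\in\bar K). \tag{11}$$
In particular, $f(x_0)\le f_*+m$.

**Lemma 7.** There is a compact convex set $\mathcal Y\subset K$ with $\Pi(\mathcal Y)\ge1/15$ such that every $y\in\mathcal Y$ satisfies
$$f(y)\le f_*+2N,\qquad s(y)\ge s(x_0)/N,\qquad D(y,x_0)\le\ell\kappa N/\theta.$$
Moreover, if $\mu_0$ is the law of the first accepted move from $x_0$, then $\chi(x_0,\cdot)\mu_0\le e^{\ell N}\Pi$.

*Proof.* Dilation about the minimizer shows that $a^n\int_Ke^{-a(f-f_*)}$ is nondecreasing in $a$. Differentiating at $a=1$ gives $\mathbb E_\Pi f\le f_*+n$. Thus $\mathcal Y_0=\{y\in\bar K:f(y)\le f_*+2N\}$ has mass at least $1/2$, and it contains $x_0$. On $\mathcal Y_0$, inequality (11) and strong convexity give
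$$\|A_{x_0}(y-x_0)\|_1\le4N,\qquad\alpha|y-x_0|^2\le16N.$$

Let $\mathcal Y=x_0/N+(1-1/N)\mathcal Y_0$. This homothety has Jacobian at least $1/e$ and increases $f$ by at most one. The claims about $\mathcal Y$ follow.

The acceptance probability is at least $1/3$, and $q\le\pi(x')\gamma_{x'}(\delta)$. So the density of $\chi\mu_0$ with respect to $\Pi$ is at most $3\sqrt{\det\mathsf G_{x_0}}/\pi(x_0)$. Also $\frac12\le e^m\pi(x_0)\,\mathrm{vol}(\mathcal Y_0)$, and $\mathcal Y_0\subseteq\{y:\|y-x_0\|_{x_0}\le e^{\ell/50}\}$. The density is therefore at most $6e^m(2e^{\ell/50})^n\le e^{\ell N}$. ∎

Let $\Pi_{\mathcal Y}$ be $\Pi$ conditioned on $\mathcal Y$. For a continuous $\varpi:\mathcal Y\to[0,\infty)$, define the *potential*
$$\psi(x)=\min_{y\in\mathcal Y}\{D(y,x)+\varpi(y)\}.$$
The function $\Theta(a)=\max_{y\in\mathcal Y}\{a\cdot y-\phi(y)-\varpi(y)\}$ is convex and Lipschitz. For almost every $x$, the minimizer in $\psi(x)$ is unique and equals $Y(x)=\nabla\Theta(\nabla\phi(x))$. With $w(x)=Y(x)-x$, we have almost everywhere
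$$\nabla\psi=-\mathsf Gw,\qquad\nabla Y=\nabla^2\Theta(\nabla\phi)\,\mathsf G,$$
where $\nabla^2\Theta\succeq0$ is the Alexandrov Hessian.

**Lemma 8.** Let $\rho$ be a Lebesgue probability density with compact support in $K$, and let $0<a<1$. One can choose $\varpi$ so that
$$\Pi_{\mathcal Y}(\varpi>0)\le a,\qquad Y_\#\rho\le a^{-1}\Pi_{\mathcal Y},\qquad\det\nabla Y(x)\ge\frac{a\,\rho(x)}{15\,\pi(Y(x))}\quad\text{a.e.}$$

*Proof.* Adjoin a point $*$ that is transported at zero cost. Transport $a\rho+(1-a)\delta_*$ to $\Pi_{\mathcal Y}$, with cost $D(y,x)$ for $x\ne*$. The spaces are compact and the cost is continuous. By Kantorovich duality, there is a continuous $\varpi$ such that an optimal plan sends each source point to minimizers of the cost plus $\varpi$.

Normalize $\min\varpi=0$. The mass at $*$ goes to $\{\varpi=0\}$, and the remaining mass is moved by $Y$. This proves the first two claims.

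If the gradient of a convex function $\Theta$ pushes a density $\rho_0$ to a density $\rho_1$, then $\rho_0=\rho_1(\nabla\Theta)\det\nabla^2\Theta$ holds $\rho_0$-almost everywhere [McC97, Theorem 4.4]. Taking $\rho_0=(\nabla\phi)_\#\rho$ gives the third claim. ∎

### 5.5 The Drift Inequality

**Lemma 9.** Let $\psi$ be a potential and let $k:K\to[0,\ell N]$ be measurable. Suppose that
$$\log\det\nabla Y(z)\ge k(z)+f(Y(z))-f(z)-\ell^3 \tag{12}$$
outside an event of weight at most $\theta$. For $\tau\le B\le e^{\ell/10}$, put $\omega=e^{-\psi/B}$ and $\Psi=B(1-\omega)$. Then
$$\int(\mathcal T\Psi-\Psi)\,d\mu\le-\Big\langle t\omega\Big(k+\frac\alpha4|w|^2+\frac{\|w\|_z^2}{4B}\Big)\Big\rangle+\tilde O\big(1+(N+hB)\eta\big).$$

*Proof.* Put $W=\omega w$, $\zeta=A_zW$ and $\bar N=N+hB$. Since $D(Y,z)\le\psi$ and $2\psi\omega\le B$,
$$\|\zeta\|_1\le\bar N,\qquad\omega\alpha|w|^2\le\alpha B/\Lambda\le\bar N,\qquad\|W\|_z\le e^{\ell/5}.$$
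The function $\Psi$ is locally Lipschitz, with $\nabla\Psi=-\mathsf GW$. Integrating along each edge, the left side of the lemma equals $-\langle\mathsf G_z\delta\cdot W\rangle+O(Be^{-\ell})$.

**Step 1: a corrected test field.** We apply (7) to
$$V=W+\tfrac12\chi_1E(\xi\zeta)=(I+\mathsf M)W,\qquad\mathsf M=\tfrac12\chi_1E\,\mathrm{Diag}(\xi)A_z.$$
The correction will cancel the even part of the $Q$ term in (8).

Suppose first that $Y$ is smooth. The product $\xi_i\zeta_i$ depends on $x'$ through $\delta$, through $W(z)$, and through $s_i(z)^{-2}$. Therefore
$$\begin{aligned}\mathsf G_z\delta\cdot V&=\mathsf G_z\delta\cdot W+\tfrac12\chi_1\,\zeta\cdot\xi^2,\\ \mathrm{div}_{x'}V&=t\,\mathrm{Tr}((I+\mathsf M)\nabla W)+\tfrac12\chi_1\big[\zeta\cdot\sigma+t(\xi\zeta)\cdot(\mathrm{div}E-2\sqrt h\,\sigma)\big]+\tfrac t2\,\partial_{E(\xi\zeta)}\chi_1.\end{aligned}$$
The last term and $(1-\chi_1)\zeta\cdot Q$ are $\tilde O(\bar N)$, and both vanish unless $g(z)\ge1$. Using (8) and (9), we obtain
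$$-\langle\mathsf G_z\delta\cdot W\rangle\le\langle\mathrm I\rangle+\langle\mathrm{II}\rangle+\langle\mathrm{III}\rangle+\tilde O(\bar N\eta), \tag{13}$$
where
$$\begin{aligned}\mathrm I&=-t\,\mathrm{Tr}((I+\mathsf M)\nabla W)+\iota\nabla f(x')\cdot W,\\ \mathrm{II}&=2(t-\iota)\,\zeta\cdot\sigma+(2t-3\iota+\tfrac12)\,\zeta\cdot Q,\\ \mathrm{III}&=\zeta\cdot\mathrm{err}_1-\tfrac12\chi_1\,(\xi\zeta)\cdot(\tilde\nu-2t\sqrt h\,\sigma).\end{aligned}$$

The matrix $\mathsf M$ is self-adjoint for $\mathsf G_z$. Its norm is at most $\frac12$, and $\mathrm{Tr}\,\mathsf M^2\le h|\xi|^2\le1$. Hence $(I+\mathsf M)\nabla Y$ has nonnegative eigenvalues.

For general $Y$, mollify $\Theta$ in the definition of $Y$, keep $\omega$ unchanged, and integrate by parts for fixed $(x,t)$. The mollified maps converge boundedly almost everywhere, and their Jacobians converge almost everywhere. The only term that is not locally bounded is $t\omega\,\mathrm{Tr}((I+\mathsf M)\nabla Y)$. It is nonnegative and enters with a minus sign, so Fatou's lemma gives (13).

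**Step 2: term I.** We have
$$\nabla W=\omega\big(\nabla Y-I+w(\mathsf Gw)^\top/B\big).$$
The rank-one part contributes at least $\omega\|w\|_z^2/(2B)$ to the trace. For the rest, use $a\ge1+\log a$ on eigenvalues, together with $\log\det(I+\mathsf M)\ge\mathrm{Tr}\,\mathsf M-\mathrm{Tr}\,\mathsf M^2$. This gives
$$\mathrm{Tr}\big((I+\mathsf M)(\nabla Y-I)\big)\ge\max\{-2n,\ \log\det\nabla Y-1\}.$$
Let $F=\max\{f(Y)-f(z),-3\ell N\}$. Then $|F|\lesssim N$ by Lemma 7. Where (12) holds, the last trace is at least $k+F-\ell^3-1$. Elsewhere it is at least $k+F-\tilde O(N)$, which costs $\tilde O(N\theta)$ in total.

Split $w=(Y-x')+(x'-z)$. Strong convexity on the first part, smoothness on the second, and (5) give
$$\nabla f(x')\cdot w\le F-\tfrac\alpha4|w|^2+1.$$
The function $\omega(F-\frac\alpha4|w|^2)$ is even and is $\tilde O(\bar N)$. By (6), its factor $\iota$ may be replaced by $t$. The two occurrences of $F$ then cancel, and
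$$\langle\mathrm I\rangle\le-\Big\langle t\omega\Big(k+\frac\alpha4|w|^2+\frac{\|w\|_z^2}{2B}\Big)\Big\rangle+\tilde O(1+\bar N\eta).$$

**Step 3: term II.** Both $t-\iota$ and $2t-3\iota+\frac12$ are odd. Both $\zeta\cdot\sigma$ and $\zeta\cdot Q$ are even and are $\tilde O(\bar N)$. So $|\langle\mathrm{II}\rangle|\lesssim\bar N\mathcal J$.

**Step 4: term III.** This term is $\tilde O(\bar N)$ everywhere. The quantities $\zeta,\nu,\sigma,P$ depend only on $z$. So, by Lemmas 2 and 5, outside weight $\tilde O(\eta)$ we have $|(\zeta\nu)\cdot\xi|\lesssim|\zeta|\,\|\nu\|_\infty$, and each of
$$\zeta\cdot\xi^3,\qquad\zeta\cdot(2P^{(2)}-3\Sigma)\xi,\qquad(\zeta\sigma)\cdot\xi,\qquad(\xi\zeta)\cdot PQ$$
is $\tilde O(|\zeta|)$. The remainders in (8) and (9) contribute $\tilde O(|\zeta|(h\sqrt m+\sqrt\theta))$. Thus
$$|\langle\mathrm{III}\rangle|\lesssim\big\langle|\zeta|(\sqrt\theta+\chi_1\|\nu\|_\infty)\big\rangle+\bar N\eta.$$
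The integrand on the right is even and is $\tilde O(\bar N)$, so (6) lets us insert a factor $2t$. Also $|\zeta|^2\le h\omega\|w\|_z^2$. Young's inequality and Lemma 6 give
$$|\langle\mathrm{III}\rangle|\le\Big\langle\frac{t\omega\|w\|_z^2}{4B}\Big\rangle+\tilde O(hB\eta+\bar N\eta).$$
Adding the three estimates proves the lemma. ∎

## 6 Proofs of Main Results

### 6.1 Mixing from a Warm Start

We use the conductance profile bound of [CDWY20, Lemma 3]; see also [ALPW24]. Suppose the stationary flow out of every set of mass $v\le\frac12$ is at least $v\Phi(v)$, with $\Phi$ nonincreasing. Then the lazy chain is $\epsilon$-close to $\Pi$, from an $M$-warm start, after
$$C\int_{1/(2M)}^{1/2}\frac{dv}{v\Phi(v)^2}+\frac{C\log(1/\epsilon)}{\Phi(1/2)^2}\quad\text{steps.}$$

*Proof of Theorem 2.* Let $\Pi(S)=v\le\frac12$. Put
$$S_1=\{x\in S:\mathcal T_x(S^c)<\tfrac1{10}\},\qquad S_2=\{x\in K\setminus S:\mathcal T_x(S)<\tfrac1{10}\},$$
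and let $S_3$ be the rest of $K$. By reversibility, the flow out of $S$ is at least $\Pi(S_3)/20$.

By Fact 1(a), any $x\in S_1$ and $y\in S_2$ satisfy $\|x-y\|_{G(x)}>r/(10\sqrt n)$. By self-concordance, the segment between them has $G$-length at least $r/(20\sqrt n)$.

Either $\Pi(S_3)\ge v/2$, or both $S_1$ and $S_2$ have mass at least $v/2$ and Lemma 1 applies. In both cases we may take
$$\Phi(v)^{-2}=\frac{Cn}{r^2}\Big(C_K+\frac{C_E}{\alpha\log(e/v)}\Big).$$
Integrating gives the theorem. ∎

### 6.2 Mixing from a Single Point

Call a measure *$(B,L)$-anchored* if it is the $x$-marginal of a measure on pairs $(x,y)$ with $D(y,x)\le B$, whose $y$-marginal is at most $L\,\Pi_{\mathcal Y}$.

**Lemma 10.** There is a universal $C_2$ such that the following holds for all large $C_0$. Let
$$\ell^{C_2}\tau\le B\le B_0:=3\ell^{C_2}\kappa N/\theta,\qquad1\le L\le e^{\ell^2}.$$
Let $\mu\le e^{\ell N}\Pi$ have mass at most one and be $(\epsilon_0B,L)$-anchored. Then there are $T\le4\ell^{14}\tau$ and a measure $\mu'\le\mu\bar{\mathcal T}^T$ such that:

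- $\mu'(K)\ge\mu(K)-O(\ell\epsilon_0)$;
- $\mu'\le e^{B/\tau}\Pi$;
- $\mu'$ is $(\epsilon_0B/2,\,e^\ell L)$-anchored.

*Proof.* **Step 1: phases.** Note that $B\le e^{\ell/50}$. Let $J$ be the least integer with $2^J\ge\ell^{14}\tau$, so $J<\ell$. Put $k_j=B/2^j$. For $0\le j\le J$, phase $j$ consists of $2^j$ lazy steps.

After each phase $j<J$, replace the current density $u$ by $\min\{u,e^{k_{j+1}}\}$. This truncation belongs only to the analysis. Since $k_0\ge\ell N$, we have $u\le e^{k_j}$ throughout phase $j$. Call a phase $j<J$ *active* if $k_{j+1}<\ell N$. Only active phases can lose mass.

Let $\bar u_j$ and $\langle\cdot\rangle_j$ denote averages over the $2^j$ measures from which the steps of phase $j$ are taken.

We have $\bar{\mathcal T}u(x)=\int\frac{u(x)+u(x')}2\,\mathcal T_x(dx')$. By Jensen's inequality and Cauchy–Schwarz, one step decreases $\int u\log u\,d\Pi$ by at least
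$$\iint\frac{(u(x)-u(x'))^2}{8(u(x)+u(x'))}\,q\ge\frac{\mathcal J^2}{16}.$$
In phase $j$ this entropy stays in $[-1,k_j]$. Hence
$$\sum_{\text{phase }j}\mathcal J\le C\sqrt{2^jk_j}=C\sqrt B. \tag{14}$$

In an active phase, $\sqrt B/2^j=k_j/\sqrt B\le2\ell\varrho$. In phase $J$, $\sqrt B/2^J\le\ell^{C_2}\varrho$. Take $C_0$ large in terms of $C_2$. Then, in these phases, the $\tilde O(\eta)$ bounds of Lemmas 4 and 5 average to at most $\epsilon_0$.

**Step 2: the sets to be left.** For active $j$, let $S_j=\{\bar u_j>2^{-j}e^{k_j/2}\}$. Then $\Pi(S_j)\le2^je^{-k_j/2}$. The quantity $\int(u-e^{k_{j+1}})_+\,d\Pi$ does not increase during the phase, and $\{u>e^{k_{j+1}}\}\subseteq S_j$ before each step. So the truncation after phase $j$ removes mass at most $\int_{S_j}\bar u_j\,d\Pi$.

Define
$$S_j'=\big\{z:\ g(z)\le3\epsilon_0\ \text{ and }\ \gamma_z\{\delta:z-t\delta\in S_j\}>\theta\text{ for some }t\in[\tfrac12,1]\big\}.$$
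For $t,t'\in[\frac12,1]$, the laws of $t\delta$ and $t'\delta$ differ by at most $C\sqrt n\,|t-t'|$ in total variation. So we may take $t$ from a grid of at most $\theta^{-2}$ points, at the price of replacing $\theta$ by $\theta/2$.

By Lemma 3, with probability at least $\theta/4$ the point $x=z-t\delta$ then lies in $S_j$ and satisfies $\pi(z)\gamma_z(\delta)\le4\pi(x)\gamma_x(\delta)$. Integrating and summing over the grid gives
$$\Pi(S_j')\le16\theta^{-3}\Pi(S_j)\le e^{-k_j/4},$$
because $k_j\ge4\ell$ when $C_2$ is large.

**Step 3: one potential for all phases.** Choose a compact $K_0\subset K$ such that $\{z\notin K_0\}$ has weight at most $\theta$ at each of the finitely many steps. Let $\rho_J$ be the Lebesgue density of $z$ under $\langle\cdot\rangle_J$. Apply Lemma 8, with $a=\epsilon_0/L$, to the normalization of
$$\mathbf 1_{K_0}\Big(\pi+\sum_{j\text{ active}}e^{k_j/4}\mathbf 1_{S_j'}\,\pi+\rho_J\Big).$$
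This function has integral at most $\ell+2$. So (12) holds almost everywhere on $K_0$, with $k=\max_{j\text{ active}}\frac{k_j}4\mathbf 1_{S_j'}$, and with $k=0$ if no phase is active.

In the anchoring of $\mu$, the pairs with $\varpi(y)>0$ have mass at most $La=\epsilon_0$. All other pairs satisfy $\psi(x)\le\epsilon_0B$. Hence $\int\Psi\,d\mu\le2\epsilon_0B$.

By (14) and (3), the errors in Lemma 9, summed over all steps, are
$$\lesssim\tau+(N+hB)(\theta\tau+\sqrt B)\lesssim B\big(\ell^{-C_2}+\ell^{C_2/2}\varrho\big).$$
Here we used $N^2\le\varrho^2B$ and $h^2B\le3\ell^{C_2}\varrho^2$. The hidden exponents do not depend on $C_2$. Choose $C_2$, and then $C_0$, so that this sum is at most $\epsilon_0B$.

Since $\Psi\ge0$, truncation can only decrease its integral. So the integral is at most $3\epsilon_0B$ at all times. Allowing a factor two for laziness, we also get, for every $j$,
$$\Big\langle t\omega\Big(k+\frac\alpha4|w|^2+\frac{\|w\|_z^2}{4B}\Big)\Big\rangle_j\le6\epsilon_0k_j. \tag{15}$$

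**Step 4: little mass is lost.** Let $j$ be active or equal to $J$. Call a triple $(x,x',t)$ *good* if $g(x)\le2\epsilon_0$, $\psi(x)\le B$ and $z\in K_0$.

The $(x,t)$-marginal of the good triples under $\langle\cdot\rangle_j$ is at most $\bar u_j\Pi\otimes dt$. It falls short by mass $O(\epsilon_0)$. This follows from Lemma 4, the acceptance bound after Lemma 3, and Markov's inequality for $\Psi$. On good triples, (5) and (10) give $g(z)\le3\epsilon_0$ and $\psi(z)\le6B$, so $\omega\ge e^{-6}$.

Let $j$ be active, and consider the good triples with $x\in S_j$ and $t\ge\frac12$.

- Those with $z\notin S_j'$ have weight $O(\epsilon_0)$, by Lemma 5 and the definition of $S_j'$.
- Those with $z\in S_j'$ satisfy $t\omega k\ge ck_j$, so they have weight $O(\epsilon_0)$ by (15).

Therefore $\int_{S_j}\bar u_j\,d\Pi=O(\epsilon_0)$. All the truncations together remove mass $O(\ell\epsilon_0)$.

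**Step 5: a tighter anchoring.** In phase $J$, discard the triples with $t<\epsilon_0$. By (15) and Markov's inequality, outside further weight $O(\epsilon_0)$ the good triples satisfy
$$\alpha|w|^2+\|w\|_z^2/B\le C\ell^{-10}B/\tau.$$
On these triples, $f(z)-f(Y)\le g(z)\|w\|_z\le B$. By (11) and Lemma 7,
$$s_i(z)/s_i(Y)\le N(3N+B)\le e^\ell.$$
Since $m/h\le\tau$ and $\Lambda/\alpha\le\tau$, it follows that
$$D(Y,z)\le\sqrt\tau\,\|w\|_z+\ell\tau+\tau\alpha|w|^2\le C\ell^{-5}B.$$
By (10), $D(Y(z),x)\le\epsilon_0B/2$.

Choose a step of phase $J$ at which the retained weight is at least its average. Let $\mu'$ be the $x$-marginal of the triples retained at that step, and pair $x$ with $Y(z)$. By Lemma 8, the second marginal is at most
$$2^J(\ell+2)a^{-1}\Pi_{\mathcal Y}\le e^\ell L\,\Pi_{\mathcal Y}.$$
The density of $\mu'$ is at most $e^{k_J}\le e^{B/\tau}$. ∎

*Proof of Theorem 1.* Let $\mu_0$ be as in Lemma 7. The measure $\chi(x_0,\cdot)\mu_0$ has mass at least $1-3e^{-\ell}$. Pair it with an independent $y\sim\Pi_{\mathcal Y}$. By Lemma 7 and (10), it is $(\epsilon_0B_0,1)$-anchored.

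Apply Lemma 10 with $B=B_0,B_0/2,\dots$, for as long as $B\ge\ell^{C_2}\tau$. By (3), there is at least one application, and there are at most $\ell$. So $L$ stays below $e^{\ell^2}$, and the total loss of mass is $O(\ell^2\epsilon_0)\le\epsilon/4$. After at most $4\ell^{15}\tau$ steps, the law started from $\mu_0$ therefore dominates a measure of mass at least $1-\epsilon/4$ and density at most $\exp(2\ell^{C_2})$.

Our chain is also the walk with metric $(\beta/\lambda)(H+\lambda I)$ and step size $\sqrt{n\theta}\le r_0$. By Fact 1(b) and Theorem 2, another $C\ell^{C_2}\tau$ steps bring the normalized measure within $\epsilon/4$ of $\Pi$. The law started from $\mu_0$ is then within $\epsilon/2$ of $\Pi$, and it remains so.

The time of the first accepted move from $x_0$ is independent of its position, and it exceeds $6\ell$ with probability at most $e^{-\ell}$. The last bound in (3) completes the proof. ∎

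*Proof of Corollary 2.* Let $x_0$ be the analytic center, and apply Theorem 1 to $f=\frac\alpha2|x-x_0|^2$. Then $\kappa=1$ and $\lambda=\alpha$. The starting point, the step size and the bound on $T$ do not depend on $\alpha$.

As $\alpha\to0$, the target and each transition law converge in total variation to those of the uniform walk. By dominated convergence, so does the law after $T$ steps. Finally, $N\le2m$ because $K$ is bounded. ∎

## 7 Discussions

Theorem 1 falls short of the full warm-start guarantee in three respects.

First, it is polynomial in $1/\epsilon$, because we control excursions of the potential by Markov's inequality. For very small errors, Theorem 2 is the better bound.

Second, the term $m\sqrt\kappa$ comes from the condition $h\sqrt B\ll1$, which keeps the accumulated effect of term II small. We do not know whether this loss is real.

Third, the term $N^2$ exceeds $mn$ when $m$ and $n$ are far apart. For Gaussian targets, the bound improves on $mn^2$ in the range $1\ll m\ll n^2$. For large $m$ one would like the same result with Lewis weights. Our proof uses that the metric is exactly a Hessian, so it does not apply directly to the weighted metrics of [CK26, Lu26].

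## Appendix A: Gaussian Estimates

*Proof of Lemma 2.* Each of the five polynomials has mean zero. Since $P\preceq I$, the Gaussian Poincaré inequality bounds its variance by the expected squared norm of its gradient. The gradients are
$$a,\qquad2a\xi,\qquad3a\xi^2,\qquad(2a\xi\xi',\,a\xi^2),\qquad a\,(PQ)+2\xi\,P(a\xi).$$
The first four have $L^2$ norm $O(|a|)$.

The rows of $P$ have norm at most one, so the second case gives $\mathbb E(PQ)_i^2=O(1)$. Also $|\xi\,P(a\xi)|\le\|\xi\|_\infty^2|a|$. So the fifth gradient has $L^2$ norm $\tilde O(|a|)$.

A Gaussian polynomial $X$ of degree at most three satisfies $\mathbb P(|X|>v\|X\|_{L^2})\le e^{-cv^{2/3}}$ for $v\ge C$ [Jan97, Theorem 6.7]. Take $v=\ell^2$. ∎

*Proof of Lemma 3.* Evaluate $U$ and $\sigma$ at $x$, and put $\xi=U\delta$, $\xi'=U\delta'$ and $\xi''=t\xi+t'\xi'$. Outside probability $e^{-3\ell}$, the entries of these vectors are $\tilde O(1)$ and $\Lambda|y-x|^2\lesssim n$. Then $y\in K$ and $\beta|y-x|^2\lesssim\theta n$, which proves the claim about $f$.

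By (4) and Taylor expansion,
$$\log\frac{\gamma_y(\delta)}{\gamma_x(\delta)}=\mathcal V(y)-\mathcal V(x)-\tfrac12\big(\|\delta\|_y^2-\|\delta\|_x^2\big)=\sqrt h\sum_i(\xi_i^2-\sigma_i)\,\xi_i''+\tilde O(hm).$$
By Lemma 2, this is $\tilde O(\sqrt{hm})=\tilde O(\varrho)$. Finally, $|\nabla f(x)\cdot(y-x)|\le\ell\,g(x)$ outside probability $e^{-3\ell}$, which gives the last claim. ∎
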